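# Budget chaos in optimal wildlife corridors on random lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conrad, Gomes, van Hoeve, Sabharwal and Suter showed by a nine-parcel example that a small change in budget can replace an optimal wildlife corridor by one built from different parcels. We prove a typical-case version of this observation. Consider an $m\times m$ lattice with two reserves at opposite corners and independent, identically distributed, bounded cost–utility pairs with positive costs. The optimal utility at a budget $\beta m$ above the feasibility threshold is $\varphi(\beta)m+o(m)$, with $\varphi$ concave. Suppose two budget levels have different marginal values $\varphi'$, both below the best utility-to-cost ratio of a single parcel. Then their optimal corridors share only $o(m)$ parcels in expectation, however ties are broken. The ratio condition always holds for independent uniform data on $[0,1]$, and it reads $\varphi'<10$ for the integer data of Conrad et al. As part of the proof we show that planar greedy lattice animals with bounded, sometimes positive weights have a continuous phase transition.

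*Keywords:* Wildlife corridors; Connected subgraph problem; Typical-case analysis; Chaos; Greedy lattice animals

## 1. Introduction and overview

A conservation agency often selects land before it knows how much it can spend. Without spatial constraints this matters little, since parcels can be ranked by benefit per dollar and a larger budget extends the list. A corridor must be connected, so the value of each parcel depends on which others are bought.

Conrad et al. [8] model corridor design as the *connected subgraph problem*: choose a connected set of parcels that contains the reserves, respects a budget and has maximum utility. They single out sensitivity to the budget as a feature that separates this problem from ordinary reserve selection, and support the point with a constructed $3\times3$ map. They also study typical instances by experiments on random lattices. We ask whether the sensitivity is itself typical. It could be a feature of small or contrived maps, with large optimal corridors keeping a common backbone as the budget varies.

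Related algorithmic work concerns stronger formulations [11] and worst-case approximation [3]. In probability, maximum-weight connected sets are called greedy lattice animals, and their values satisfy laws of large numbers [9,10,13,18]. Values under random budget constraints have also been found for spanning trees [12]. These results do not compare the solutions at different budgets.

The closest results concern *disorder chaos*, the replacement of an optimal solution when independent noise is added to the data. Chatterjee [6] related it to unusually small fluctuations of the optimal value. Ahlberg et al. [1] established it for first-passage percolation, building on the variance bound of Benjamini et al. [4]. In our question no noise is added: both corridors are computed from the same data. This resembles temperature chaos in spin glasses, for which there are results in mean-field models [7]. We know of no earlier theorem of this kind for a budget constraint on a lattice.

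Our main result is that two budget levels with different marginal values have almost disjoint optimal corridors, provided both marginal values are below the best ratio offered by a single parcel. The budget is strict, and the parcel distribution may be discrete or continuous. A second result compares the optimum with the minimum cost corridor, which the extended-mincost heuristic of [8] keeps fixed.

The main new step is to find the missing noise inside the landscape. Some local configurations contain an island of habitat that is worth reaching under one budget and never under the other. One corridor is therefore independent of what these islands contain. If the other corridor followed it for long, its value would fluctuate on the scale $\sqrt m$, and we prove that it does not.

We do not prove that $\varphi$ is strictly concave, so the requirement of different marginal values remains a hypothesis. We do show that, within the range covered, all but countably many marginal values belong to exactly one budget level.

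Section 2 describes the model and states the results. Section 3 gives the main argument, Section 4 applies it to two landscape models, and Section 5 concludes. Supporting proofs are in Appendix B.

## 2. Problem description: corridors on a random lattice

### 2.1. The model

**Definition 1** (*Random corridor problem*). The parcels are the points of $\{1,\dots,m\}^2$, with rook adjacency. A *corridor* is a connected set containing $(1,1)$ and $(m,m)$. The *landscape* $\omega$ assigns to the parcels independent pairs $(c_v,u_v)$ with a common law, where $0<c_v\le1$, $0\le u_v\le1$ and $\mathbb E u_v>0$. A corridor is *optimal for budget $B$* if it maximizes $u(S)=\sum_{v\in S}u_v$ subject to $c(S)\le B$. The optimal utility is $f(B)=f(B;\omega)$, with $f(B)=0$ if no corridor is affordable.

Any bounded data can be scaled into this range. The cost and utility of one parcel may be dependent. Put
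$$\rho=\operatorname{ess\,sup}\,u_v/c_v\in(0,\infty].$$
An event holds *with overwhelming probability* (w.o.p.) if it fails with probability exponentially small in $m$. Constants $C$ may change from line to line and never depend on $m$.

**Proposition 1** (*Utility–budget frontier*). *There are $\beta_0>0$ and a concave, strictly increasing function $\varphi$ on $(\beta_0,\infty)$ with the following property. For all $\beta>\beta_0$ and $\delta>0$, w.o.p. the minimum corridor cost is within $\delta m$ of $\beta_0m$, and $|f(\beta m)-\varphi(\beta)m|\le\delta m$.*

Call a budget level $\beta>\beta_0$ *loose* if the left derivative of $\varphi$ at $\beta$ is less than $\rho$. At a loose level, some parcels are worth buying for their own utility. Let $\lambda_\infty=\lim_{\beta\to\infty}\varphi(\beta)/\beta$.

**Proposition 2** (*Marginal values*). *The function $\varphi$ is differentiable at every loose level. Every $\lambda\in(\lambda_\infty,\rho)$ equals $\varphi'(\beta)$ for some loose $\beta$. For all but countably many such $\lambda$, this $\beta$ is unique.*

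### 2.2. Sensitivity to the budget

Let $O_m(\beta,\beta')$ be the largest value of $|S\cap S'|$, where $S$ is optimal for $\beta m$ and $S'$ is optimal for $\beta'm$. Set it to zero if either budget is infeasible. Every corridor has at least $2m-1$ parcels.

**Theorem 1** (*Budget chaos*). *If $\beta$ and $\beta'$ are loose and $\varphi'(\beta)\ne\varphi'(\beta')$, then $\mathbb E\,O_m(\beta,\beta')=o(m)$.*

Levels above a loose level are loose. Theorem 1 and a diagonal argument therefore give the following.

**Corollary 1** (*Marginal changes*). *Let $\beta$ be loose, and suppose no other level has the same marginal value. Then $\mathbb E\,O_m(\beta,\beta+\delta)=o(m)$ for every fixed $\delta>0$, and also for some sequence $\delta=\delta_m\to0$.*

**Theorem 2** (*The minimum cost corridor*). *Suppose that $c_v$ and $u_v$ are independent and $u_v$ is not constant. Let $P$ be the minimum cost corridor, with ties broken by a fixed ordering. If $\beta$ is loose, then $\mathbb E\max_S|S\cap P|=o(m)$, where $S$ ranges over the optimal corridors for $\beta m$.*

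## 3. Proving budget chaos

For a price $\lambda>0$, write $X_\lambda=u-\lambda c$ for the *net value* of a parcel or a set, and put
$$h(\lambda)=\sup_{\beta>\beta_0}\bigl(\varphi(\beta)-\lambda\beta\bigr).$$
This is finite when $\lambda$ is a supergradient of $\varphi$. For fixed $\ell$ and large $m$, split $\{1,\dots,m\}$ into intervals of length $\ell$ or $\ell+1$. Products of two such intervals are the *$\ell$-blocks*.

### 3.1. Three properties of the random problem

The first lemma says that a strict budget behaves locally like a price.

**Lemma 1** (*Local price*). *Let $\lambda<\rho$ be a supergradient of $\varphi$ at $\beta>\beta_0$, and let $\varepsilon>0$. There are $\delta>0$ and $C_\varepsilon$ such that w.o.p., for all $B_1,B_2$ within $2\delta m$ of $\beta m$,*
$$|f(B_2)-f(B_1)-\lambda(B_2-B_1)|\le\varepsilon|B_2-B_1|+C_\varepsilon.\tag{1}$$

We use it as follows. Let $|B-\beta m|\le1$, and let $S$ be optimal for $B$ in $\omega$. Let $\tilde\omega$ satisfy (1), and let $A$ be a corridor whose cost in $\tilde\omega$ is $c(S)+s$, where $|s|\le N\le\delta m$. Since $A$ is affordable at budget $B+s$,
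$$f(B;\tilde\omega)-f(B;\omega)\ \ge\ X_\lambda(A;\tilde\omega)-X_\lambda(S;\omega)-\varepsilon N-C_\varepsilon.\tag{2}$$

Given $\lambda$ and $\zeta>0$, call a block $R$ *ordinary* if $X_\lambda(A\cap R)\le\zeta|R|$ for every corridor $A$.

**Lemma 2** (*Ordinary blocks*). *Suppose $h(\lambda)<\infty$, and fix $\zeta>0$. For every sufficiently large $\ell$ and every $L$, w.o.p. each corridor with at most $Lm$ parcels meets at least $m/(4\ell)$ ordinary blocks and has at most $Cm/\ell$ parcels in the other blocks. Here $C$ does not depend on $\ell$. If also $\lambda<\rho$, then $X_\lambda(v)<0$ with positive probability.*

**Lemma 3** (*Small fluctuations*). *If $\beta$ is loose, then $\|f(\beta m)-\mathbb Ef(\beta m)\|_{4/3}=o(\sqrt m)$.*

### 3.2. Switches

Let $g$ and $b$ be points in the support of the parcel law, and let $r$ be a price with $X_r(g)>0>X_r(b)$. Given a large integer $w$, put
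$$n=\lfloor w|X_r(b)|/X_r(g)\rfloor.$$
In the middle of a much larger block, mark a horizontal run of $n$ parcels, the *island*. The other parcels within sup-norm distance $w$ of it form the *moat*. The island and moat form the *core*, and the rest of the block is the *rim*.

**Definition 2** (*Switch*). A block is a *switch* if its rim has type $g$, its moat has type $b$, and its island is entirely of type $g$ (*on*) or entirely of type $b$ (*off*).

Having a type means lying within a small tolerance of it, so both states have positive probability. We calculate with exact types and choose the tolerance last. Only finitely many subsets of a block occur, so our strict inequalities persist when the tolerance is small enough.

The *branch* consists of the island and a straight bridge of $w$ moat parcels. Three facts follow from the construction.

- If a corridor $S$ meets the block, then $S^-=(S\setminus\text{core})\cup\text{rim}$ and $S^+=S^-\cup\text{branch}$ are corridors.
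- A corridor containing an island parcel contains at least $w$ moat parcels.
- In an on switch the branch has cost $\kappa=\Theta(w)$, and its net value at price $\lambda$ is $(r-\lambda)\kappa+O(1)$.

Appendix A gives a numerical example.

### 3.3. The hidden islands

**Proof of Theorem 1.** Write $\lambda=\varphi'(\beta)$ and $\lambda'=\varphi'(\beta')$, and assume $\lambda<\lambda'$. Put $B=\beta m$ and $B'=\beta'm$. By (6) in Appendix B, there is an $L$ such that w.o.p. all corridors affordable at these budgets have at most $Lm$ parcels.

Since $\lambda'<\rho$, there is a type $g$ with $X_{\lambda'}(g)>0$. Lemma 2 gives a type $b$ with $X_\lambda(b)<0$. Build switches with $r=(\lambda+\lambda')/2$. Define ordinary blocks using $\lambda$ and $\zeta=X_{\lambda'}(g)/4$.

*Step 1: local improvements.* Suppose a corridor $S$ meets a switch, misses $a$ rim parcels and contains $k$ moat parcels. Put $N=a+k+w+n$. There is $\gamma>0$, independent of $\ell$ and of large $w$, such that each of the following changes raises net value by more than $\gamma N$.

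1. The price is $\lambda'$, $S$ contains an island parcel, and we pass to $S^-$. The gain is at least $aX_{\lambda'}(g)+(k-w)|X_{\lambda'}(b)|+(\lambda'-r)\kappa-O(1)$, where $k\ge w$.
2. The price is $\lambda$, the switch is off, $S$ contains an island parcel, and we pass to $S^-$. The gain is at least $aX_\lambda(g)+k|X_\lambda(b)|$, where $k\ge w$.
3. The price is $\lambda$, the switch is off, and we turn it on and pass to $S^+$. The gain is at least $aX_\lambda(g)+k|X_\lambda(b)|+(r-\lambda)\kappa-O(1)$.

In each case the cost changes by at most $N$. Take $\varepsilon<\min(\gamma/2,\zeta)$ in Lemma 1 at both levels. Then take $w$ with $\gamma w/2>C_\varepsilon+1$, and finally take $\ell$ large.

Call a landscape *regular* if both budgets are feasible and the size bound and both instances of (1) hold. By (2), regular landscapes have these properties:

- **(a)** No optimal corridor for $B'$ contains an island parcel of any switch.
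- **(b)** No optimal corridor for $B$ contains an island parcel of an off switch. Hence turning a switch on cannot decrease $f(B)$.
- **(c)** If an optimal corridor for $B$ meets an off switch, then turning it on increases $f(B)$ by at least $1$, provided the new landscape is regular.

Every modified landscape below has a law with bounded density relative to that of $\omega$. Since $f\le m^2$, irregular landscapes contribute only $o(1)$ to our sums.

*Step 2: a shared block can be made a shared switch.* Let $E_R$ be the event that $R$ is ordinary and is met by some optimal corridor for $B$ and by some optimal corridor for $B'$. Redraw the data in $R$ independently. With probability at least a constant $p_0>0$, it becomes an off switch.

On $E_R$, passing from either corridor $S$ to $S^-$ then gains at least
$$4\zeta(|R|-|\text{core}|)-\zeta|R|>2\zeta|R|$$
at the relevant price. The cost changes by at most $|R|$. By (2), both optimal utilities strictly increase. Corridors avoiding $R$ are unaffected, so every new optimal corridor meets $R$.

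Let $E_R^*$ be the event that $R$ is an off switch met by every optimal corridor for both budgets. Redrawing preserves the law of the landscape, so
$$p_0\sum_R\mathbb P(E_R)\le\sum_R\mathbb P(E_R^*)+o(1).\tag{3}$$

*Step 3: there are few shared switches.* Let $\mathcal G$ record which blocks are switches, together with all parcel data except those on the islands of switches. Given $\mathcal G$, these islands are independent. The indicator $\xi_R$ that a switch is on has a constant mean $p\in(0,1)$.

Consider the problem at budget $B'$ restricted to corridors that avoid the islands of all switches. Let $\mathcal T$ be the set of switches met by every optimal solution of this restricted problem. Replace $\mathcal T$ by the empty set if the problem is infeasible or $|\mathcal T|>Lm$. Then $\mathcal T$ is determined by $\mathcal G$. By (a), in a regular landscape it is the set of switches met by every optimal corridor for $B'$.

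Put $T=\sum_{R\in\mathcal T}(\xi_R-p)$. Conditional independence gives $\mathbb ET=0$ and $\|T\|_4\le C\sqrt m$. Let $\omega^{R,i}$ be the landscape with the island of $R$ redrawn subject to $\xi_R=i$. By (b) and (c),
$$\mathbb E[f(B)T]=p(1-p)\,\mathbb E\sum_{R\in\mathcal T}\bigl(f(B;\omega^{R,1})-f(B;\omega^{R,0})\bigr)\ \ge\ p\sum_R\mathbb P(E_R^*)-o(1).$$
On the other hand, Hölder's inequality and Lemma 3 give
$$\mathbb E[f(B)T]\le\|f(B)-\mathbb Ef(B)\|_{4/3}\,\|T\|_4=o(m).$$

With (3), this yields $\sum_R\mathbb P(E_R)=o(m)$. By Lemma 2,
$$\mathbb E\,O_m(\beta,\beta')\le(\ell+1)^2\sum_R\mathbb P(E_R)+Cm/\ell+o(1).$$
Divide by $m$, let $m\to\infty$, and then let $\ell\to\infty$. □

**Proof of Theorem 2.** Let $\lambda=\varphi'(\beta)$. Let $c_-$ be the least cost in the support, and let $u_-<u_+$ be the extreme utilities. Use the types $g=(c_-,u_+)$ and $b=(c_-,u_-)$. Then $X_\lambda(g)>0$, and we take $\zeta=X_\lambda(g)/4$.

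Use switches with no moat and an island of $n$ parcels. Turning a switch on now redraws only the island's utilities, so it cannot decrease $f$. If $S$ meets an off switch $R$, turn it on and pass to $S\cup R$. With $a=|R\setminus S|$, the gain exceeds $\gamma\max(a,n)$ for any positive $\gamma<\min(X_\lambda(g),u_+-u_-)$. The cost rises by at most $a$. Taking $\varepsilon$ small and then $n$ large in (2) gives property (c).

In Step 2, redraw the utilities in $R$ and replace each cost by its minimum with an independent copy. The new landscape has density at most $2^{|R|}$ relative to the old law. Whatever the old data, $R$ becomes an off switch with probability at least a positive constant. If $R$ was ordinary and met by an optimal $S$, passing to $S\cup R$ shows as before that every new optimal corridor meets $R$. If $P$ met $R$, then so does the new minimum cost corridor, because costs were only lowered, and only in $R$. Thus (3) holds, with a different constant and with $P$ in place of the corridors for $B'$.

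In Step 3, let $\mathcal G$ also record all costs, and let $\mathcal T$ be the set of switches met by $P$, truncated as before. The rest of the proof is unchanged. □

### 3.4. Critical lattice animals

Lemma 3 requires that optimal corridors are not dense on any large fixed region. We deduce this from a result about unconstrained connected sets.

Give the sites of $\mathbb Z^2$ independent, identically distributed, bounded weights $X(v)$. For a rectangle $R$ and $0\le t\le1$, let $M_R(t)$ be the maximum of $X(A)+t|A|$ over connected or empty sets $A\subseteq R$. Let $G(t)$ be the limit of $\mathbb EM_R(t)/|R|$ over large squares; it exists by Appendix B.3.

**Theorem 3** (*Continuity of the transition*). *If $\mathbb P(X(v)>0)>0$ and $G(0)=0$, then $G(t)=o(t)$ as $t\downarrow0$.*

Thus, even at criticality, connected sets that fill a fixed fraction of a large square have, with high probability, negative weight proportional to its area. Hammond [14] observed that zero density at criticality would follow from a strict concavity hypothesis. Theorem 3 gives that conclusion directly for bounded planar weights. Its proof adapts the rounding argument of Aizenman and Wehr [2].

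## 4. Application to two landscape models

### 4.1. Continuous data

Let costs and utilities be independent and uniform on $[0,1]$. Then $\rho=\infty$, so every $\beta>\beta_0$ is loose. Theorem 2 applies at every fixed positive percentage of budget slack. Corollary 1 applies for all but countably many marginal values above $\lambda_\infty$, which is finite by concavity.

### 4.2. The integer data of Conrad et al.

Let costs and utilities be independent and uniform on $\{1,\dots,10\}$. This is the generator of [8, Appendix C] with two reserves, and $\rho=10$.

The loose range is not empty. Apply (4) below with $p=1/100$ and $k=0.9n$. Since $32\cdot100^{-0.9}<1$, w.o.p. at least a tenth of the parcels of every corridor differ from $(c,u)=(1,10)$. Each such parcel has $u\le10c-1$. Hence
$$u(S)\le10c(S)-|S|/10\le9.99\,c(S),$$
and $\lambda_\infty<10$. Corollary 1 therefore applies for all but countably many marginal values in $(\lambda_\infty,10)$.

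Conrad et al. found that extending the minimum cost corridor loses little utility at large budgets. By Theorem 2, at loose levels on large lattices, such performance cannot be explained by the optimum containing that corridor.

## 5. Conclusion

The budget sensitivity seen in a small example by Conrad et al. is a law for large random landscapes. Between loose budget levels with different marginal values, only a vanishing fraction of the optimal corridor survives. An exact solution for one budget thus identifies almost none of the parcels in an exact solution for the other.

The result concerns exact optima and does not exclude stable plans that are nearly optimal. It also leaves open whether $\varphi$ can have linear pieces in the loose range, and what happens at levels that are not loose.

## Appendix A. Illustrative example

Take the integer types $g=(1,10)$ and $b=(10,1)$, with $r=6$ and $w=1$. Then $n=14$, and the branch of an on switch has cost $24$ and utility $141$. Its net value is $21$ at price $5$ and $-27$ at price $7$. At price $7$ the planner ignores the island in either state, while at price $5$ the state affects the optimal value. The proof enlarges $w$ until these margins exceed the error in (2).

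## Appendix B. Proof details

### B.1. Two standard tools

There are at most $16^n$ connected $n$-site subsets of the square lattice through a given site, since each is traced by a walk of length less than $2n$. Suppose sites are marked independently, each with probability at most $p$. Then
$$\mathbb P(\text{some such set has at least }k\text{ marks})\le32^np^k.\tag{4}$$

We also use this consequence of Talagrand's convex distance inequality [17]. Suppose that for each $\omega\in E$ there is a set $J$ of at most $Lm$ sites such that every landscape differing from $\omega$ in at most $\delta m$ sites of $J$ lies in $E^+$. Then
$$\mathbb P(E)\bigl(1-\mathbb P(E^+)\bigr)\le e^{-\delta^2m/(4L)}.\tag{5}$$

Choose $a_0>0$ with $\mathbb P(c_v\le2a_0)\le64^{-2}$. By (4) with $k=n/2$, w.o.p.
$$c(S)\ge a_0|S|\quad\text{for every corridor }S.\tag{6}$$

### B.2. The frontier

**Proof of Proposition 1.** Let $E_m(\beta,y)$ be the event that some corridor has cost at most $\beta m$ and utility at least $ym$. Call $(\beta,y)$ *attainable* if $\mathbb P(E_m(\beta+\delta,y-\delta))\to1$ for every $\delta>0$. The attainable set is closed. It is convex, since corridors in two squares along the diagonal can be joined with one extra parcel.

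Suppose $\limsup_n\mathbb P(E_n(\beta,y))>0$. By (5) and (6), there are arbitrarily large $n$ with $\mathbb P(E_n(\beta+\delta,y-\delta))\ge1-\delta$. Place $\lfloor m/n\rfloor$ such squares along the diagonal. Use a fixed shortest path in the squares where the event fails and in the remainder. The law of large numbers, followed by $\delta\to0$, shows that $(\beta,y)$ is attainable.

Thus $\mathbb P(E_m)\to0$ outside the attainable set, and $\mathbb P(E_m)\to1$ in its interior. By (5) and (6), both convergences are exponentially fast.

Let $\beta_0$ be the least $\beta$ with $(\beta,0)$ attainable, and let $\varphi$ be the upper boundary of the attainable set. By (6), $\beta_0>0$ and $\varphi(\beta)\le\beta/a_0$. A fixed corridor with $km$ parcels gives $\varphi(k)\ge k\,\mathbb Eu_v$ for $k\ge3$. Being concave and unbounded, $\varphi$ is strictly increasing. □

Apply Proposition 1 on a fine finite grid of budgets. If $h(\lambda)<\infty$, then for all $L$ and $\delta>0$, w.o.p.
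$$X_\lambda(S)\le(h(\lambda)+\delta)m\quad\text{for every corridor with }|S|\le Lm.\tag{7}$$
If $\lambda$ is a supergradient at $\beta$, then for each $\delta>0$ there is $\delta'>0$ such that w.o.p. every optimal corridor for a budget within $\delta'm$ of $\beta m$ satisfies
$$X_\lambda(S)\ge(h(\lambda)-\delta)m,\qquad|S|\le L_0m,\tag{8}$$
where $L_0=(\beta+1)/a_0$.

### B.3. Optima in rectangles

Write $\partial R$ for the outermost parcels of a rectangle $R$. If $A$ is connected, then either $(A\cap R)\cup\partial R$ is connected or $A\subseteq R$. Conversely, connected sets in the rectangles of a partition can be joined using the borders and one straight path in each rectangle. Hence $M_R(t)$ is additive over partitions, up to $C$ times the total perimeter of the parts. Comparing tilings of a common large square shows that $G$ exists and that
$$\bigl|\mathbb EM_R(t)-G(t)|R|\bigr|\le C|\partial R|\qquad(0\le t\le1).\tag{9}$$
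The bounded differences inequality gives
$$\mathbb P\bigl(|M_R(t)-\mathbb EM_R(t)|>\delta|R|\bigr)\le2e^{-\delta^2|R|/C}.\tag{10}$$

**Proof of Theorem 3.** The function $G$ is convex and nondecreasing. Suppose that $\sigma=G'(0+)>0$. Let $A^*$ attain $M_W(1/k)$ in a square $W$ of side $k^2$. Since $|A^*|\ge k(M_W(1/k)-M_W(0))$, (9) gives
$$\mathbb E|A^*|\ge(\sigma-o(1))|W|\qquad(k\to\infty).$$

Divide $W$ into squares $R$ of side $k$. Each satisfies $X(A^*\cap R)\ge-Ck$. Otherwise we could improve $A^*$ by replacing $A^*\cap R$ with $\partial R$.

Put $Y_R=|A^*\cap R|/k^2$. For every fixed $t>0$, it follows that $tk^2Y_R\le M_R(t)+Ck$. Choose $R$ uniformly at random. By (10) with $t$ small, $Y_R\le\sigma+\delta$ with probability tending to one, for any $\delta>0$. Since $\mathbb EY_R\ge\sigma-o(1)$, we have $Y_R\to\sigma$ in probability.

So, with probability tending to one, a square $R$ of side $k$ contains a connected set $A$ with
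$$|A|\ge\sigma k^2/2,\qquad-Ck\le X(A)\le M_R(0)=o(k^2).$$

Choose $x>0$ with $\mathbb P(X(v)>x)>0$, and fix a large $K$. Independently with probability $K/k$, replace each weight in $R$ by a fresh weight conditioned to exceed $x$. Given the old weights, the change in $X(A)$ has mean at least $(K/k)(x|A|-X(A))$ and variance $O(Kk)$. Under the new law, therefore,
$$M_R(0)\ge(Kx\sigma/4-C)k\tag{11}$$
with probability tending to one.

At each site, the density of the old law relative to the new one is $1+O(K/k)$ and has mean one. The density for the whole square thus has second moment $(1+O(K^2/k^2))^{k^2}$, which is bounded in $k$. By Cauchy–Schwarz, (11) also holds with probability tending to one under the old law. For large $K$ this contradicts the bound $\mathbb EM_R(0)\le Ck$ from (9). □

**Proof of Lemma 2.** Take $X=X_\lambda$. We first show that $G(0)=0$. Otherwise, take the best connected set in a square of side $\lfloor\sqrt{km}\rfloor$, and add a shortest path between the reserves through one of its parcels. With high probability this corridor has at most $(k+2)m$ parcels and net value at least $(kG(0)/2-2\lambda)m$. For large fixed $k$, this contradicts (7).

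If $\lambda<\rho$ and $X\ge0$ almost surely, then $G(0)=\mathbb EX(v)>0$. This proves the last assertion of the lemma.

For every corridor $A$ we have $X(A\cap R)\le M_R(0)+C\ell$. By (9) and (10), blocks fail to be ordinary independently, each with probability at most $e^{-\ell^2/C}$ when $\ell$ is large.

The blocks met by a corridor form a connected set through the corner block. There are at least $m/(\ell+1)$ of them. If the corridor has at most $Lm$ parcels, there are at most $CLm/\ell$, as one sees by cutting a tour of a spanning tree into pieces of length $\ell$. Apply (4) to blocks. W.o.p. at least half of the blocks met are ordinary, and at most $Cm/\ell^3$ are not. □

### B.4. The local price

**Proof of Lemma 1.** We first prove a claim for any positive $\lambda<\rho$ with $h=h(\lambda)<\infty$. Write $X=X_\lambda$, and choose types with $X(g)>0>X(b)$. Decrease $\varepsilon$ so that these signs hold at all prices within $\varepsilon$ of $\lambda$.

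Take either $r=\lambda+\varepsilon/2$ or $r=\lambda-\varepsilon/2$. Take $w$ so large that the branch of an on switch has utility-to-cost ratio within $\varepsilon$ of $\lambda$, and its net value has the sign of $r-\lambda$.

Say that a corridor is *settled* in an on switch if it contains the rim and

- for $r<\lambda$, it avoids the core;
- for $r>\lambda$, it contains the whole island and exactly $w$ moat parcels.

*Claim.* For large fixed $\ell$ there is $\theta>0$ with the following property. For every $L_0$ there is $\delta>0$ such that w.o.p. every corridor satisfying (8) is settled in at least $\theta m$ on switches.

The proof is a resampling argument in the manner of van den Berg and Kesten [5]. Put $\zeta=X(g)/4$, and let $\nu(S)$ count the on switches met by $S$. For $0<\gamma\le\zeta$, let $S^\circ$ maximize
$$H(S)=X(S)-\gamma|S|-\nu(S)$$
over corridors with at most $Lm$ parcels. A fixed shortest path gives $H(S^\circ)\ge-2(\lambda+2)m$. By (7), we can choose $L\ge L_0$ so that w.o.p. $|S^\circ|\le(L-1)m$.

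Suppose this size bound holds and $S^\circ$ meets an ordinary block $R$. Redraw $R$. With probability at least a constant $p_1>0$ it becomes an on switch. Removing the core and adding the rim then raises $H$ by at least
$$4\zeta(|R|-|\text{core}|)-2\zeta|R|-1>0.$$
Corridors avoiding $R$ keep their values, so the new maximizer meets $R$. Summing over blocks and using Lemma 2 gives
$$\mathbb E\nu(S^\circ)\ge p_1m/(5\ell)=:4\theta m.$$
The constant $\theta$ does not depend on $\gamma$ or $L$.

By (7), $\mathbb E\max H\le(h-4\theta+o(1))m$. Since $\max H\ge-Cm$, the probability that $\max H<(h-3.5\theta)m$ is bounded away from zero. Apply (5), taking for $J$ the union of the blocks met by a maximizer. It follows that $\max H\le(h-3\theta)m$ w.o.p.

Choose $\gamma L_0\le\theta/2$ and $\delta\le\theta/2$. Then every corridor satisfying (8) has $\nu(S)\ge2\theta m$.

In each on switch that $S$ meets without being settled, pass to $S^-$ if $r<\lambda$ and to $S^+$ if $r>\lambda$. Each change gains at least a constant $\eta>0$. The resulting corridor has $O(m)$ parcels, so (7) and (8) allow at most $2\delta m/\eta$ such switches. Taking $\delta\le\theta\eta/2$ proves the claim.

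Now let $\lambda$ be a supergradient at $\beta$. The claim, for both values of $r$, applies to all optimal corridors with budgets close enough to $\beta m$. Let $0\le s\le\delta''m$, with $\delta''$ small.

In the switches with $r<\lambda$, add branches until the next would bring the added cost above $s$. This gives
$$f(B+s)\ge f(B)+(\lambda-\varepsilon)s-C_\varepsilon.$$
In the switches with $r>\lambda$, remove cores from an optimal corridor for $B+s$ until at least $s$ has been saved. This gives
$$f(B)\ge f(B+s)-(\lambda+\varepsilon)s-C_\varepsilon.$$
Together these prove (1). □

**Proof of Proposition 2.** Inequality (1) cannot hold for two different prices when $\varepsilon$ is small. Hence $\varphi$ is differentiable wherever it has a supergradient below $\rho$.

Let $\lambda\in(\lambda_\infty,\rho)$. Then $\varphi(\beta)-\lambda\beta\to-\infty$ as $\beta\to\infty$, so $h(\lambda)<\infty$. Suppose its supremum is approached as $\beta\downarrow\beta_0$. Optimal corridors at levels arbitrarily close to $\beta_0$ then satisfy (8), with a fixed $L_0$. The claim with $r>\lambda$ lets us remove $\theta m$ cores from them, each of cost bounded away from zero. The resulting corridors cost less than $\beta_0m$ by a fixed multiple of $m$, contradicting Proposition 1.

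The supremum is therefore attained at some $\beta>\beta_0$, where $\varphi'(\beta)=\lambda$. Finally, a concave function has at most countably many maximal intervals on which it is linear. □

### B.5. Fluctuations

**Proof of Lemma 3.** We combine the averaging method of [4] with hypercontractivity, as in [16]. Write $\lambda=\varphi'(\beta)$, $X=X_\lambda$, $B=\beta m$ and $f=f(B)$. Select optimal corridors by a fixed ordering, and use Lemma 1 with $\varepsilon=1$. We omit exponentially small contributions from exceptional landscapes.

*Step 1: approximate translation invariance.* Let $S$ be optimal for $B$, and let $n_j$ count its parcels in column $j$. Since $\mathbb E|S|=O(m)$, some fixed $j$ with $1<j<m$ has $\mathbb En_j\le C$.

Let $\pi$ move the data of column $j$ to column $1$ and shift columns $1,\dots,j-1$ one step to the right. Move the parcels of $S$ in these first $j-1$ columns one step to the right, keep its other parcels in place, and add $(1,1)$. The result is a corridor. Its cost and utility in $\pi\omega$ each differ from those of $S$ in $\omega$ by at most $n_j+1$. By (2),
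$$f-f\circ\pi\le C(n_j+1).$$
When $n_j+1>\delta m$, the same bound follows from $f\le L_0m$.

The difference has mean zero, so $\mathbb E|f-f\circ\pi|\le C$. The mirror-image permutation, which moves column $j$ to column $m$, satisfies the same bound. Its inverse followed by $\pi$ is the cyclic shift of all columns. Rows are treated in the same way. Since $f\le L_0m$ w.o.p., every unit cyclic shift $\tau$ satisfies
$$\|f-f\circ\tau\|_{4/3}\le Cm^{1/4}.$$

Put $F=\int_0^1f(B+s)\,ds$. By (1), $|F-f|\le C$. For fixed $K$, let $\bar F$ be the average of $F$ over the cyclic shifts by vectors in $\{0,\dots,K-1\}^2$. Then
$$\|f-\bar F\|_{4/3}=O_K(m^{1/4}).\tag{12}$$

*Step 2: a variance bound.* Let $Y_v$ be the fraction of $s\in[0,1]$ for which the selected optimal corridor for $B+s$ contains $v$. Put $q_v=\mathbb EY_v$, so that $\sum_vq_v\le Cm$.

Suppose $\omega'$ differs from $\omega$ only at $v$, and put $\Delta=|c_v-c'_v|+|u_v-u'_v|$. Then
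$$F(\omega)-F(\omega')\le C\min(Y_v(\omega),\Delta).\tag{13}$$
The first bound holds because the optimal utility can fall only if the selected corridor contains $v$, and then by at most $C$, by (2). For the second, integrate
$$f(B+s;\omega)\le f(B+s+|c_v-c_v'|;\omega')+|u_v-u_v'|$$
over $s$ and use $f(B+2;\omega')-f(B;\omega')\le C$.

Let $\bar q_v$ be the average of $q$ over the cyclic $K\times K$ window whose sites the shifts carry $v$ to. Let $D_v$ subtract the expectation over coordinate $v$. Partition the cost–utility square into cells of side at most $\eta$. Let $Q_v$ average coordinate $v$ within its cell, and put $Q=\prod_vQ_v$. Resampling coordinate $v$, freely or within its cell, and applying (13) to each shift gives
$$\|D_v\bar F\|_2^2\le C\bar q_v,\qquad\|D_v\bar F\|_{4/3}^2\le C\bar q_v^{3/2},\qquad\|\bar F-Q_v\bar F\|_2^2\le C\eta\,\bar q_v.$$
These constants do not depend on $K$ or $\eta$. The $Q_v$ are commuting orthogonal projections, so $\|\bar F-Q\bar F\|_2^2\le C\eta m$.

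The function $Q\bar F$ is defined on a product of copies of a finite probability space. On such a space, hypercontractivity [15, Chapter 10] gives $\|\psi^{\le d}\|_2\le C_{d,\eta}\|\psi\|_{4/3}$. Here $\psi^{\le d}$ is the part of degree at most $d$ in the orthogonal decomposition of $\psi$ by sets of coordinates. That decomposition also gives
$$\operatorname{Var}\psi\le\sum_v\|(D_v\psi)^{\le d}\|_2^2+\frac1d\sum_v\|D_v\psi\|_2^2.$$
Since $Q$ commutes with $D_v$ and contracts both norms,
$$\operatorname{Var}\bar F\le C(\eta+1/d)m+C_{d,\eta}\sum_v\bar q_v^{3/2}.\tag{14}$$

*Step 3: sparsity.* For a $K$-block $R$, let $a_R$ be the average of $q_v$ over $R$. Each window meets at most four blocks, so
$$\sum_v\bar q_v^{3/2}\le C\sum_R|R|\,a_R^{3/2}.$$
Fix $\alpha>0$, and let $D$ be the union of the blocks with $a_R\ge\alpha$. This set is deterministic, and $|D|\le Cm/\alpha$.

Let $S$ be optimal for $B+s$, with $s$ uniform on $[0,1]$. In each block $R\subseteq D$ that it meets, replace $S\cap R$ by $\partial R$. The result is a corridor with $O(m)$ parcels, so (7) and (8) give
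$$\mathbb EX(S\cap D)\ge-C|D|/K-o(m).$$
On the other hand, $X(S\cap R)+t|S\cap R|\le M_R(t)+CK$. Sum over the blocks of $D$, take expectations and use (9):
$$t\alpha|D|\le\bigl(G(t)+C/K\bigr)|D|+o(m).$$

We showed in the proof of Lemma 2 that $G(0)=0$, and $\mathbb P(X(v)>0)>0$ because $\lambda<\rho$. Theorem 3 therefore gives $t>0$ with $G(t)\le t\alpha/4$. For every sufficiently large fixed $K$, it follows that $|D|=o(m)$. Hence
$$\sum_v\bar q_v^{3/2}\le C\sqrt\alpha\,m+o(m).$$

In (14), choose $d$ large and $\eta$ small, then $\alpha$ small, and then $K$ large. This makes $\limsup_m\operatorname{Var}\bar F/m$ arbitrarily small. Together with (12), it proves the lemma. □
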